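# Balancing bike stations exactly: short descriptions of optimal routes and a dichotomy for street networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static stations balancing problem of Benchimol et al., one truck of capacity $C$ must bring the number of bikes on each vertex of an undirected graph to a prescribed value, at minimum travel cost. Bikes may be borrowed from any station and stored at any station without limit. All numbers are written in binary, so optimal routes can be exponentially long.

We prove that some optimal route always has a description of polynomial size, which puts the problem in **NP**. We prove the conjecture of Benchimol et al. that the problem is polynomial on complete graphs with unit costs for every fixed $C$. Finally, we determine its complexity on every class of connected graphs closed under subdivisions and connected minors. It is polynomial if the members that are not trees have a bounded number of independent cycles and of leaves, and **NP**-complete otherwise.

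**Mathematics Subject Classification.** 90B06, 90C27, 68Q25.

## 1. Long routes and borrowed bikes

A bike hire system is rebalanced by trucks that carry bikes from crowded stations to empty ones. Benchimol et al. [1] modelled the work of one truck as the STATIC STATIONS BALANCING PROBLEM (SSBP). They proved that it is **NP**-hard and solved it on trees.

Two features make exact results beyond trees difficult. First, an optimal route may have exponentially many moves, so that even membership in **NP** is unclear. Second, the truck may park bikes temporarily, or borrow bikes and return them later. Whether a move is possible then depends on the whole past of the route, and the usual rearrangements of Eulerian walks destroy feasibility.

We show that both effects can be controlled. All but polynomially many moves can be taken to be identical round trips with a full load. Moreover, the number of times the truck must change from one subtree of the network to another can be bounded in terms of the number of independent cycles alone.

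## 2. Results, notations and plan

### 2.1. Previous works and results

Section 9 of [1] asks three questions about the SSBP itself. Is it polynomial on a circle? Is it polynomial on complete graphs with unit costs and fixed $C$? Does some optimal route always have a polynomial encoding? For the second question, [1] treats $C\le2$ and conjectures a positive answer in general.

Chemla, Meunier and Wolfler Calvo [2] solve a relaxation of the problem by branch-and-cut, and point out the lack of a tractable exact formulation. For the related $k$-delivery TSP, where items are listed one by one and are not stored along the way, Gan and Zhang [6] give a polynomial algorithm on a circle, and He and Zhang [8] give a $3.25$-approximation in general metrics. The SSBP on a circle is the subject of Wuttke's thesis [10]. Its full text was not available to us, and we claim no priority for the circle taken alone. Chen, Shi and Xu [3] solve the stacker crane problem, with unit capacity and paired requests, on every fixed network topology.

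We answer the three questions of [1] positively. The circle appears as one case of a classification of networks.

- Every instance with $n$ stations has an optimal route made of $O(n^3)$ steps, each being a single trip or a repeated round trip (Theorem 2). Every instance reduces in polynomial time to one on the same graph having an optimal route of polynomial length (Theorem 3).
- On a graph with $k$ independent cycles, some optimal route is a concatenation of $2^{O(k^2)}$ routes, each confined to a tree (Theorem 4).
- For every fixed $C$, the SSBP is polynomial on complete graphs with unit costs (Theorem 5).
- The SSBP is polynomial on the subdivisions of any fixed graph, with $C$ part of the input (Theorem 6). It is **NP**-hard on trees with one extra edge (Theorem 1). With the tree algorithm of [1], this settles every class closed under subdivisions and connected minors (Theorem 7).

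The polynomials in Theorems 5 and 6 have large degrees, and we make no claim of practical efficiency.

Three known ideas are adapted in the proofs. Cancelling cycles to limit split loads goes back to Dror and Trudeau [5]. Describing a tour with many visits by a small connected part and a transportation plan is due to Cosmadakis and Papadimitriou [4]. Grouping equal items into bundles of a common size is familiar in scheduling; see for instance [9].

### 2.2. Notations and tools

Graphs are simple and connected unless stated otherwise. For $G=(V,E)$ we write $n=|V|$. The *cyclomatic number* is $k(G)=|E|-n+1$, and $\ell(G)$ is the number of vertices of degree one. At most $2k(G)-2+\ell(G)$ vertices have degree three or more when $n\ge 2$.

Suppose that a nonempty set of $J$ *junctions* is chosen, containing all vertices of degree other than two. The edges then split into $J+k(G)-1$ *streets*, which are paths or cycles with junctions at their ends and none inside.

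We write $x(U)=\sum_{v\in U}x_v$ and $t^\pm=\max(\pm t,0)$. The *divergence* $\operatorname{div}f$ of a flow is its outflow minus its inflow. We use freely the integrality of network flow polytopes and the decomposition of flows into paths and cycles.

Let $d$ be the shortest-path distance in $G$. For $b\in\mathbb Q^V$ with $b(V)=0$, let $\tau(b)$ be the least cost of a nonnegative flow of divergence $b$ in the complete digraph with costs $d$. By the triangle inequality, this is a transportation problem. Hence one can compute in polynomial time an optimal flow that uses at most $n-1$ arcs, all from $\{b>0\}$ to $\{b<0\}$, and that is integral if $b$ is. We call such a flow *direct*.

### 2.3. Plan

Section 3 gives the model and Section 4 the hardness result. Section 5 deals with encodings. Section 6 decomposes routes into routes on trees. Section 7 treats complete graphs. Section 8 gives the algorithm for networks with few streets and the dichotomy. Section 9 lists open questions.

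## 3. The model

We are given a graph $G=(V,E)$ with $n\ge2$, costs $c\in\mathbb Z_+^E$ and an integer capacity $C\ge1$. A *state* $(x,p)$ consists of the *stocks* $x\in\mathbb Z_+^V$ and the position $p$ of the truck. Bikes in the truck count towards the stock of its position.

A *move* takes the truck along an edge $uv$, at cost $c_{uv}$, and transfers from $u$ to $v$ a *load* between $0$ and $C$ that does not exceed the stock of $u$. The move is *empty* if the load is $0$, *full* if it is $C$, and *partial* otherwise. A *route* is a sequence of moves, possibly of length zero. Its *support* is the graph formed by the vertices and edges it uses.

**STATIC STATIONS BALANCING PROBLEM**

**Instance:** $G$, $c$, $C$ and two states $(x,p)$, $(y,q)$ with $x(V)=y(V)$, all numbers in binary.

**Task:** Find the least cost $\mathrm{OPT}$ of a route from $(x,p)$ to $(y,q)$, and the first move of such a route.

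The decision version asks whether $\mathrm{OPT}$ is at most a given number.

The *closure* of $G$ is the complete graph on $V$ with costs $d$. A route in the closure stands for the route in $G$ that follows shortest paths, so both graphs have the same optimum. A *shuttle* from $s$ to $t$ is a full move $st$ followed by an empty move $ts$ in the closure. A *block* is a sequence of identical shuttles, encoded by $s$, $t$ and their number.

Consider successive transfers of bikes from $u_i$ to $v_i$, for $i=1,\dots,T$. Their *time network* has nodes $(v,i)$ for $v\in V$ and $0\le i\le T$. It has uncapacitated *storage arcs* $(v,i-1)\to(v,i)$ and *transfer arcs* $(u_i,i-1)\to(v_i,i)$. Node $(v,0)$ supplies $x_v$ and node $(v,T)$ demands $y_v$. The feasible loadings of a given walk are exactly the integral flows of its time network with capacity $C$ on the transfer arcs.

## 4. A complexity result

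Let $\Lambda_m$ be the cycle $p,t_1,s,t_2$ with $m$ leaves $u_1,\dots,u_m$ attached to $p$.

**Theorem 1.** *The SSBP is **NP**-hard on the graphs $\Lambda_m$, even when $p=q$.*

*Proof.* We reduce from SUBSET SUM [7], with positive integers $a_1,\dots,a_m$ and target $A$. Put $C=2A$ and $q=p$. The pairs $(x_v,y_v)$ are $(0,0)$ at $p$, $(2A,0)$ at $s$, $(0,A)$ at $t_1$ and $t_2$, and $(a_i,a_i)$ at $u_i$. The edge $pu_i$ costs $a_i$, and each edge of the cycle costs $D=4A+1$. We claim that $\mathrm{OPT}\le4D+4A$ if and only if some subset sums to $A$.

Given such a subset, the truck collects its $A$ bikes at cost $2A$. It goes around the cycle with loads $A,0,2A,A$, and returns the borrowed bikes at cost $2A$.

Conversely, a route of cost at most $4D+4A$ makes at most four moves on the cycle. It visits $t_1$, $s$ and $t_2$, so it goes around exactly once, and its first move on the cycle carries at least $A$ bikes. Let $I$ index the leaves that are below their target at that moment. Then $\sum_{i\in I}a_i\ge A$. Each of these leaves is visited both before and after that moment, so $4\sum_{i\in I}a_i\le4A$. Hence $\sum_{i\in I}a_i=A$. □

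## 5. A polynomial encoding of optimal routes

### 5.1. The encoding

**Lemma 1.** *The loads of any route can be changed, keeping its walk and its end states, so that fewer than $4n^2$ moves are partial.*

*Proof.* Call an arc of the time network *irregular* if its flow is not a multiple of $C$. Choose a feasible integral flow with the fewest irregular transfer arcs and, subject to this, the fewest irregular arcs.

The irregular arcs form a forest when directions are ignored. Otherwise we could push flow around an irregular cycle until one of its arcs becomes regular. This respects the bounds, which are multiples of $C$.

By flow conservation, every leaf of the forest is one of the $2n$ nodes of time $0$ or $T$. Mark these $2n$ nodes and all nodes of degree at least three in the forest. At most $4n$ nodes are marked, and they cut the forest into fewer than $4n$ paths. It suffices to show that each path has fewer than $n$ transfer arcs.

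Otherwise, some path has a subpath joining nodes $(v,i)$ and $(v,j)$, with $i<j$, and containing a transfer arc. Follow it from $(v,i)$ to $(v,j)$. By conservation at its inner nodes, there is $\rho\in\{1,\dots,C-1\}$ such that its forward arcs carry $\rho$ modulo $C$ and its backward arcs carry $-\rho$ modulo $C$.

Subtract $\rho$ on the forward arcs and add $\rho$ on the backward arcs. Then add $\rho$ on the storage arcs of $v$ from time $i$ to time $j$. The new flow is feasible. The transfer arcs of the subpath have become regular and no other transfer arc has changed, a contradiction. □

**Lemma 2.** *In the closure, a route without partial moves can be replaced by a route between the same states, of no larger cost, made of at most $2n+2$ single moves and $n-1$ blocks. The walk formed by the single moves visits both ends of every block.*

*Proof.* Let the route go from $(x,p)$ to $(y,q)$, and put $b=(x-y)/C\in\mathbb Z^V$. Add copies $p'$ of $p$ and $q'$ of $q$, and extend the route by empty moves $p'p$ and $qq'$ of cost zero. Put
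$$U^+=\{b>0\}\cup\{q'\},\qquad U^-=\{b<0\}\cup\{p'\}.$$
A *link* is an undirected walk with one end in $U^+$ and the other in $U^-$.

Counted with multiplicity, the full moves form a flow of divergence $b$. The empty moves form a flow of divergence $\mathbf 1_{p'}-\mathbf 1_{q'}-b$. Decompose both into paths and cycles. Each path is a link. Each $v\in V$ is an end of $2|b_v|$ links, and $p'$ and $q'$ are ends of one link each. Since the route is connected, the cycles can be spliced one after another into the links.

Let $\mathcal B$ be the bipartite multigraph on $U^+\cup U^-$ with one edge for each link. If $\mathcal B$ is disconnected, two links from different components pass through a common vertex. Exchange their portions between that vertex and $U^-$. One of the two components has only even degrees, hence no bridge, so the exchange merges the components. Degrees and total cost are unchanged. We may therefore assume that $\mathcal B$ is connected. Give each of its edges the cost $d$ between its ends.

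Take a spanning tree $\mathcal B_0$ of $\mathcal B$. Remove cycles from the remaining edges until a forest $\mathcal B_1$ is left. The graph $\mathcal B_0\cup\mathcal B_1$ has at most $2n+2$ edges and an Eulerian trail from $p'$ to $q'$. Follow this trail, with full moves from $U^+$ to $U^-$ and empty moves from $U^-$ to $U^+$.

The removed cycles have even degrees. Giving their edges value $1/2$ yields a flow from $U^+$ to $U^-$ with integral divergence. Take a direct optimal flow with this divergence, and turn each of its arcs into a block, inserted at a visit of its tail. These blocks cost no more than the removed cycles.

Each vertex with $b_v>0$ now only sends bikes, $Cb_v$ in total. Each vertex with $b_v<0$ only receives bikes, $C|b_v|$ in total. Hence the route is feasible and reaches $y$. □

Apply Lemma 1 to an optimal route, and Lemma 2 to each of the at most $4n^2$ pieces left by deleting its partial moves. This proves the following.

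**Theorem 2.** *Every instance has an optimal route in the closure made of at most $N=4n^2(3n+2)$ steps, each being a single move or a block. The walk formed by the single moves visits every vertex that the route visits.*

**Corollary 1.** *The decision version of the SSBP is in **NP**. The SSBP has an exact integer linear formulation of polynomial size.*

*Proof.* A block contains at most $x(V)$ shuttles. Stocks vary monotonically during a block, so it is enough to check them after each step. This gives the certificate.

For the formulation, use $N$ rounds. For round $i$ and each ordered pair $uv$, with $u=v$ allowed, take a $0/1$ variable $\mu^i_{uv}$ selecting the move and a load at most $C\mu^i_{uv}$. Take also a number of shuttles from $u$ to $v$ preceding the move, at most $x(V)\sum_w\mu^i_{uw}$. The continuity of the walk, the stocks after each round and the cost are linear in these variables. □

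### 5.2. Removing the bulk of the bikes

Almost all shuttles can be found before solving the problem.

**Theorem 3.** *There are a polynomial $P(n)=O(n^8)$ and a polynomial algorithm computing integers $\lambda_{st}\ge0$ with the following properties. Let $(x',y')$ be obtained by lowering $x_s$ and $y_t$ by $C\lambda_{st}$ for every pair $st$, and let $\mathrm{OPT}'$ be the optimum of the new instance.*

1. *The new instance has an optimal route with at most $P(n)$ moves in $G$.*
2. *Any route for the new instance becomes a route for the original one when $\lambda_{st}$ shuttles from $s$ to $t$ are inserted at the first visit of $s$, for every pair $st$. Moreover,*
$$\mathrm{OPT}=\mathrm{OPT}'+2\sum_{s,t}\lambda_{st}\,d(s,t).$$

*Proof.* Put $M=(n+1)N$ and $\bar b=(x-y)/C$. Compute a direct optimal flow $\bar\pi$ for $\bar b$, and set
$$\lambda_{st}=\bigl(\lceil\bar\pi_{st}\rceil-M-1\bigr)^+.$$
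If $\lambda_{st}>0$, then $\lambda_{st}<\bar\pi_{st}-M$. So $s$ is still in excess in the new instance, and every route visits it. The inserted shuttles use only the bikes that were set aside. This proves the first assertion of item 2 and the inequality $\le$.

For the rest we may assume $x\ne y$. Take the route of Theorem 2 and its time network, with one transfer arc for each step. Call an arc *thick* if it is a storage arc or the arc of a block, and it carries at least $C$. While there is a directed thick path from a node $(s,0)$ to a node of the last layer, say of station $t$, subtract $C$ along it. This deletes shuttles of total cost at least $2d(s,t)$.

We end with a route $R^0$ between stocks $x^0$ and $y^0$, where
$$x=x^0+C\alpha,\qquad y=y^0+C\beta,\qquad \alpha,\beta\in\mathbb Z_+^V.$$
With $b=\alpha-\beta$ we have
$$\mathrm{OPT}\ge c(R^0)+2\tau(b).\tag{1}$$

The nodes reachable from time $0$ by thick arcs now avoid the last layer. Every arc leaving this set carries at most $C$, and the network has at most $M$ arcs. Hence
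$$x^0(V)=y^0(V)\le CM.\tag{2}$$
In particular, $R^0$ has at most $2NM$ moves in the closure, and $\|b-\bar b\|_1\le2M$.

Let $\pi$ be an optimal flow for $b$ that is closest to $\bar\pi$ in the $1$-norm. Decompose $\pi-\bar\pi$ into paths and cycles that agree with it in sign. A cycle would have cost zero, by the optimality of both flows, and cancelling it would bring $\pi$ closer to $\bar\pi$. So there are only paths, of total value at most $M$. It follows that $\pi\ge\lambda$, whence
$$\tau(b)\ge\sum_{s,t}\lambda_{st}d(s,t)+\tau(b-\operatorname{div}\lambda).\tag{3}$$

Put $\alpha'_s=\alpha_s-\sum_t\lambda_{st}$ and $\beta'_t=\beta_t-\sum_s\lambda_{st}$. If $\sum_t\lambda_{st}>0$, then (2) gives
$$\sum_t\lambda_{st}<\bar b_s-M\le x_s/C-M\le\alpha_s .$$
Thus $\alpha'\ge0$, and likewise $\beta'\ge0$. We have $x'=x^0+C\alpha'$ and $y'=y^0+C\beta'$.

The route $R^0$ keeps all the single moves, so it visits every vertex of the original optimal route. These include every $v$ with $\alpha'_v\ne\beta'_v$. Indeed, either $\alpha_v\ne\beta_v$ and $v$ is an end of a deleted shuttle, or $v$ is an end of an arc of $\lambda$ and $x_v\ne y_v$.

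Take a direct optimal flow for $\alpha'-\beta'=b-\operatorname{div}\lambda$, and insert it into $R^0$ as shuttles. They take at most $C\alpha'_v$ bikes from $v$, so we obtain a route for the new instance. By (1) and (3), it costs at most $\mathrm{OPT}-2\sum\lambda_{st}d(s,t)$. This completes item 2 and shows that the route is optimal.

The number of inserted shuttles is
$$\tfrac12\|b-\operatorname{div}\lambda\|_1\le M+(n-1)(M+1).$$
Expanding moves into shortest paths gives item 1 with $P(n)=2n\bigl(NM+n(M+1)\bigr)$. □

## 6. From edge counts to routes on trees

### 6.1. Plans

A *plan* from $(x,p)$ to $(y,q)$ on a graph $H$ assigns integers $a_{uv}\ge0$ and $\varphi_{uv}=-\varphi_{vu}$ to both orientations of every edge, such that
$$z_{uv}:=a_{uv}+a_{vu}\ge1,\qquad \varphi_{uv}\le Ca_{uv},$$
$$\sum_v\varphi_{uv}=x_u-y_u,\qquad \sum_v(a_{uv}-a_{vu})=\mathbf 1_{u=p}-\mathbf 1_{u=q}.$$
Its cost is $\sum_ec_ez_e$. Every route gives a plan on its support, in which $a$ counts the traversals and $\varphi$ is the net flow of bikes. A plan is *realizable* if some route between its two states traverses each edge $e$ exactly $z_e$ times.

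Plans ignore time, as does the lower bound in Section 6 of [1], and they need not be realizable. One turn around the cycle of Theorem 1, without the leaves, is an example.

An arc $uv$ is *positive* if $\varphi_{uv}>0$. By cancelling cycles of $\varphi$, we may always assume that the positive arcs form an acyclic digraph.

**Lemma 3.** *A plan with $a_{uv}=a_{vu}$ on every edge is realizable, wherever the vertex $p=q$ lies.*

*Proof.* We use induction on the number of vertices, the case of one vertex being trivial. Orient $H$ acyclically, in agreement with the positive arcs. The orientation has a source and a sink, which are distinct. Reversing time exchanges $x$ with $y$ and $\varphi$ with $-\varphi$. So we may assume that some source $v$ differs from $p$. It holds from the start all the bikes it must send.

Let $H_0,\dots,H_j$ be the components of $H-v$, with $p\in H_0$. Add $\varphi_{vu}$ to the initial stock of each neighbour $u$ of $v$. The plan then restricts to each $H_i$. By induction, it is realized there by a closed route $R_i$. We let $R_0$ start at $p$, and $R_i$ start at a neighbour $u_i$ of $v$ for $i\ge1$.

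Follow $R_0$ until it first stands at a neighbour $u_0$ of $v$. None of the added bikes has been needed so far. Go empty to $v$, and proceed as follows.

- For each neighbour $u\notin\{u_0,\dots,u_j\}$, deliver $\varphi_{vu}$ bikes in $a_{vu}$ round trips.
- Do the same for $u_1,\dots,u_j$, running $R_i$ at the last arrival in $u_i$.
- Deliver $\varphi_{vu_0}$ bikes to $u_0$ in $a_{vu_0}-1$ round trips and one final move.

All the added bikes have now been delivered, and $R_0$ can be resumed. □

The next lemma is the form in which we use Theorem 5 of [1]. We include a short derivation.

**Lemma 4.** *Every plan on a tree is realizable.*

*Proof.* We have $a_{uv}=a_{vu}+1$ on the arcs $uv$ of the path from $p$ to $q$, and $a$ is symmetric elsewhere. Delete the arcs $uv$ of this path with $\varphi_{uv}\ge0$, and treat the components in their order along the path.

In a component, each remaining arc $uv$ of the path has $\varphi_{uv}<0$, hence $a_{vu}\ge1$. Lower $a_{uv}$ by one on these arcs. Add the flow entering the component to the initial stock of its entry vertex, and the flow leaving it to the target of its exit vertex. This gives a symmetric plan.

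Realize it from the entry vertex by Lemma 3, and drive empty to the exit vertex. Then carry $\varphi_{uv}$ bikes over the next deleted arc $uv$, if there is one, in $a_{uv}-1$ round trips and one final move. □

For $k\ge1$, put $r_k=6k2^k+1$ and $K_k=2r_k+2$.

**Lemma 5.** *Let $H$ have minimum degree at least two and cyclomatic number $k$. Suppose that a plan on $H$ has $z_e\ge K_k$ on every edge. Then some route in $H$ between the same states, of no larger cost, visits every vertex and traverses some edge at most $K_k$ times.*

*Proof.* Take as junctions $p$, $q$ and the vertices of degree at least three. There are fewer than $3k$ streets, and the parity of $z$ is constant along each. Take each odd street once and each even street twice. The resulting multigraph has an Eulerian trail $W$ from $p$ to $q$, made of at most $6k$ whole streets. Let $a^W$ count its traversals.

*Choosing the plan.* Call $r\in\mathbb Z^{E(H)}$ *good* if $r_e\ge r_k$ for all $e$ and the numbers $a^W_{uv}+r_{uv}$ belong to a plan between our two states.

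There is a vector $r\ge r_k$ for which $a'=a^W+r$ has the given totals $z$. The difference $a'-a$ is antisymmetric and sums to zero at every vertex. Therefore $\bigl(a',\varphi+C(a'-a)\bigr)$ is a plan, and $r$ is good.

Choose a good $r$ of least cost, and lexicographically least among these. Denote its plan by $(a,\varphi)$. We claim that $r_e=r_k$ for some $e$.

Suppose not, and take an oriented cycle $\Gamma$. Put $\delta_e=1$ on its arcs with $\varphi\ge0$, $\delta_e=-1$ on its other arcs, and $\delta_e=0$ elsewhere. Pushing $C$ units along $\Gamma$ gives a plan for $r+\delta$, and pushing them the other way gives a plan for $r-\delta$. This is clear on edges where $r$ increases. Where $r$ decreases, the push follows an arc $uv$ with $\varphi_{uv}\le0$, and
$$\varphi_{uv}+C\le C\le C(a_{uv}-1),\qquad \varphi_{vu}-C\le C(a_{vu}-1).$$
So both vectors $r\pm\delta$ are good, contrary to the choice of $r$. Hence some edge has $z_e\le K_k$, and it remains to realize this plan.

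*Realizing the plan.* Make the positive arcs acyclic. Every move $uv$ will carry $\min(C,\varphi_{uv}^+)$ bikes, after which we update $\varphi$ and lower $a_{uv}$ by one. As long as $a$ stays nonnegative, this preserves $\varphi\le Ca$. It creates no positive arc.

Call $u$ *ready* if its stock is at least $C$ or no positive arc enters it. In the second case its stock is $y_u+\sum_v\varphi_{uv}$, with all terms nonnegative. So every move out of a ready vertex is possible. Define a recursive procedure, started with the truck at $u$:

> $\mathrm{Fill}(u)$: for each positive arc $wu$, move to $w$, run $\mathrm{Fill}(w)$, and move back to $u$.

By induction along a topological order, $\mathrm{Fill}(u)$ can be executed and leaves $u$ ready. Indeed, the moves to $w$ are empty, and each return starts from a ready vertex. By acyclicity, no bike leaves $u$ during the procedure. Either some return brings $C$ bikes, or every return exhausts its arc.

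One call of $\mathrm{Fill}(u)$ makes at most $2^k$ round trips on any edge, since these correspond to distinct directed paths from the tail of that edge to $u$. There are at most $2^k$ simple paths between two vertices, because their symmetric differences with one of them are distinct elements of the cycle space.

Now follow $W$, calling $\mathrm{Fill}$ at the beginning of each street. No call is needed at an inner vertex $u$ of a street. The move that reached $u$ either brought $C$ bikes or left its arc nonpositive. Since $u$ has degree two, it is ready whenever the next move has a positive load.

On completing $W$, we have used $a^W$ and at most $6k2^k=r_k-1$ round trips on each edge. What remains is a symmetric plan on all of $H$, and Lemma 3 realizes it from $q$. □

### 6.2. The decomposition

A *tree route* is a route whose support is a tree. Define
$$h(0)=1,\qquad h(k)=(K_k+1)\,h(k-1)+K_k+2,$$
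so that $h(k)=2^{O(k^2)}$.

**Theorem 4.** *In a graph of cyclomatic number at most $k$, every route can be replaced by a route between the same states, of no larger cost, that is a concatenation of at most $h(k)$ tree routes.*

*Proof.* We use induction on $k$. We may assume that the support of the route has cyclomatic number exactly $k\ge1$. Let $H$ be its *core*, obtained by repeatedly deleting vertices of degree one.

The part of the route before its first visit to $H$ and the part after its last visit are tree routes. Let $R$ be the middle part, with initial stocks $x$ and final stocks $y$. We first arrange that $R$ traverses some edge of $H$ at most $K_k$ times.

Suppose that it does not. The support of $R$ consists of $H$ and of trees $T_u$ attached at the vertices $u$ of $H$. Put $\varepsilon_u=(x-y)(V(T_u)\setminus\{u\})$. The plan of $R$ restricts to

- a plan on $H$, with initial stocks $x_u+\varepsilon_u^+$ and targets $y_u+\varepsilon_u^-$;
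- a symmetric plan on each $T_u$, in which $u$ has initial stock $\varepsilon_u^-$ and target $\varepsilon_u^+$.

Apply Lemma 5 to the first plan and Lemma 3 to the others. If $\varepsilon_u\ge0$, insert the closed route of $T_u$ at the first visit of $u$, where it provides the extra initial stock. Otherwise insert it at the last visit, where it consumes the extra final stock. This gives the required replacement for $R$.

Let $e$ be an edge of $H$ traversed at most $K_k$ times. Cut $R$ into these single moves and at most $K_k+1$ routes avoiding $e$. The edge $e$ lies on a cycle of $H$ or separates two cycles of $H$. So each of these routes has a support of cyclomatic number at most $k-1$, and induction gives the bound $h(k)$. □

## 7. Complete graph with unit costs

A *history* is a finite sequence of nonnegative integers whose consecutive terms differ by at most $C$. It *splits* into other histories if it is their sum and at most one summand changes at each step. Put $L=C!$ and $B=(C+1)L+C$.

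**Lemma 6.** *Every history splits into histories with values at most $B$.*

*Proof.* Let the history be $s_0,\dots,s_T$. We use induction on $\sum_ts_t$. Suppose that $s_{t^*}>B$, and let $[t_1,t_2]$ be the maximal interval around $t^*$ on which $s\ge L$. We build a history $g$.

If $t_1=0$, let $g$ equal $L$ up to time $t^*$. Otherwise $s_{t_1}<L+C$, so the increases between $t_1$ and $t^*$ total more than $CL$. For some $a\in\{1,\dots,C\}$, at least $L/a$ of them have size $a$. Let $g$ start at $0$ and take $L/a$ of these increases.

Symmetrically, if $t_2=T$, let $g$ stay at $L$ after $t^*$. Otherwise let it take equal decreases of $s$, between $t^*$ and $t_2$, that total $L$.

We have $0\le g\le L$ and $g_{t^*}=L$, and $g$ vanishes outside $[t_1,t_2]$. So $s$ splits into $g$ and the history $s-g$, to which induction applies. □

**Theorem 5.** *For every fixed $C$, the SSBP on complete graphs with unit costs can be solved in polynomial time.*

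*Proof.* By Theorem 3, we may assume that some optimal route has at most $P=P(n)$ moves. Along it, no stock departs from its initial value by more than $PC$. Whenever $\min(x_v,y_v)>PC$, lower both numbers equally until the smaller one is $PC$. That route stays feasible, and no new route appears. Now all $x_v$ and $y_v$ are at most $2PC$.

View a route as a sequence of *visits*, the first at $p$ and the last at $q$. Each visit exchanges bikes between the truck and a station. The truck starts and ends empty and holds between $0$ and $C$ bikes, and the number of bikes parked at each station stays nonnegative. Consecutive visits to the same station can be merged. So the least number of visits is $\mathrm{OPT}+1$, even if such repetitions are allowed.

Put $Q=2PC+P+1$. A *refinement* replaces each station $v$ by $Q$ *racks*. Their initial stocks and targets lie in $\{0,\dots,B\}$ and sum to $x_v$ and $y_v$ respectively. We consider sequences of visits to racks that keep all rack stocks in $\{0,\dots,B\}$, start at a rack of $p$, end at a rack of $q$, and reach all targets. We claim that the least number of visits, over all refinements, is $\mathrm{OPT}+1$.

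Any such sequence gives a sequence of visits to stations of the same length. Conversely, take an optimal sequence with at most $P+1$ visits, and apply Lemma 6 to the history of the bikes parked at each station. A nonzero summand starts with a positive value or changes at some visit, so there are at most $Q$ of them. Pad with zero summands and take the summands as racks. Assign each visit to the rack that changes, or to any rack of the station if none does. This proves the claim.

The *type* of a rack records its current stock, its target, whether it belongs to $p$ and whether it belongs to $q$. A *census* counts the racks of each type. There are at most $(nQ+1)^{4(B+1)^2}$ censuses, a polynomial number for fixed $C$.

The initial censuses of refinements are computed station by station: enumerate the censuses of $Q$ racks that fit the next station, and add them to those already obtained. A visit changes the census and the load of the truck in a way that depends only on the type of the rack and the amount exchanged. So a breadth-first search on pairs (census, load), with the first and last visits restricted as above, finds a shortest sequence. □

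## 8. A polynomial algorithm for networks with few streets

### 8.1. The algorithm

**Theorem 6.** *For every fixed $\kappa$, the SSBP can be solved in polynomial time on graphs with $k(G)+\ell(G)\le\kappa$, with $C$ part of the input. This covers circles and the subdivisions of any fixed graph.*

*Proof.* Throughout, "bounded" means bounded by a function of $\kappa$. Take as junctions $p$ and the vertices of degree other than two. The number of streets is bounded. Orient the edges consistently along each street.

By Theorem 3, we may assume that some optimal route has at most $P=P(n)$ moves. Replace each cost $c_e$ by $(P+1)c_e+1$. Every route optimal for the new costs is optimal for the old ones and has at most $P$ moves.

*Step 1: a formulation.* By Theorem 4, some optimal route is a concatenation of exactly $m=h(\kappa)\ge2$ tree routes, some possibly of length zero. Guess their supports $T_1,\dots,T_m$ and their ends $p=p_0,p_1,\dots,p_m=q$, with $p_{j-1},p_j\in T_j$. The edges of a subtree form at most two intervals in each street, so there are polynomially many guesses.

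Let $F^j_e$ be the net number of bikes carried along $e$ during the first $j$ tree routes, with $F^0=0$. These integers satisfy
$$F^j_e=F^{j-1}_e\qquad(e\notin T_j),\tag{4}$$
$$x-\operatorname{div}F^j\ge0\quad(0<j<m),\qquad x-\operatorname{div}F^m=y.\tag{5}$$

Let $\omega^j\in\{0,\pm1\}^E$ be the signed incidence vector of the path from $p_{j-1}$ to $p_j$ in $T_j$. For an integer $f$, let $\zeta^j_e(f)$ be the least positive value of $a+a'$ over integers $a,a'\ge0$ with
$$a-a'=\omega^j_e,\qquad -Ca'\le f\le Ca.$$
By Lemma 4, every integral solution of (4) and (5) gives a route of cost
$$\sum_{j=1}^m\ \sum_{e\in T_j}c_e\,\zeta^j_e\bigl(F^j_e-F^{j-1}_e\bigr).\tag{6}$$
For the right guess, the minimum of (6) is therefore $\mathrm{OPT}$.

*Step 2: few values are needed.* Fix the walk of the optimal route from Step 1. Its numbers of traversals impose on each $F^j_e-F^{j-1}_e$ a lower and an upper bound that are multiples of $C$, both zero if $e\notin T_j$. Together with (5), these bounds define a nonempty polytope.

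This is a network flow polytope: the $j$th of $m$ copies of $G$ carries $F^j-F^{j-1}$, and storage arcs join consecutive copies. Let $F$ be one of its vertices. It is integral, it satisfies $|F^j_e|\le PC$, and it gives (6) a value at most $\mathrm{OPT}$.

On a street $v_0,v_1,\dots$ with edges $e_i=v_{i-1}v_i$, put
$$X_{e_i}=\sum_{0<t<i}x_{v_t},\qquad Y_{e_i}=\sum_{0<t<i}y_{v_t},\qquad S^j_e=X_e-F^j_e .$$
The stock of an inner vertex $v_i$ after $j$ tree routes is $S^j_{e_{i+1}}-S^j_{e_i}$. We have $S^0_e=X_e$. The equations of (5) at inner vertices say that $S^m_e=Y_e+\theta$, with one number $\theta$ for each street.

Take as unknowns the numbers $\theta$ and the $S^j_e$ with $0<j<m$. The constraints are of three kinds:

- (a) $S^j_{e_{i+1}}-S^j_{e_i}\ge0$ along the streets, for $0<j<m$;
- (b) bounds on $S^j_e-S^{j-1}_e$ by multiples of $C$;
- (c) the constraints (5) at the junctions, whose number is bounded.

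Call a number *simple* if it is a multiple of $C$ plus a signed sum of a bounded number of the data $X_e,Y_e,x_v,y_v$.

Form an auxiliary graph whose nodes are the unknowns and an *origin* of value $0$. Each constraint (a) or (b) that is tight at $F$ fixes the difference of two nodes; join these nodes by an edge. The difference is a multiple of $C$, unless the edge meets the origin or some $\theta$, in which case it is simple. A path contains a bounded number of edges of the latter kind. Hence any two nodes of one component differ by a simple number.

Choose a representative in each component that avoids the origin. Shifting these components independently preserves all tight constraints (a) and (b). Since $F$ is a vertex, the tight constraints (c), written in terms of the representatives, determine them uniquely.

So the representatives solve a nonsingular system of bounded size, with bounded integer coefficients and simple right-hand sides. By Cramer's rule, every $F^j_e$ has the form
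$$\frac{A+Ct}{\Delta},$$
where $A$ is a signed sum of a bounded number of data, $\Delta$ is a bounded positive integer, and $t\in\mathbb Z$.

Let $\mathcal S$ be the set of integers of this form in $[-PC,PC]$. There are polynomially many pairs $(A,\Delta)$, and at most $2\Delta P+1$ values of $t$ for each. Thus $\mathcal S$ can be listed in polynomial time, without knowing the route.

*Step 3: optimization.* For each guess, we minimize (6) by giving every edge a label $(F^1_e,\dots,F^m_e)\in\mathcal S^m$. Condition (4) and the terms of (6) involve one edge at a time. Condition (5) at a vertex involves only its incident edges.

Enumerate the labels of the boundedly many edges that meet junctions, and check (5) at the junctions. The streets are then independent. Each is a shortest path problem in a layered graph, with one layer of labels for each edge. The best solution over all guesses is optimal, and Lemma 4 turns it into a route with at most $P$ moves. □

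The same formulation shows that the large numbers in Theorem 1 cannot be avoided unless $\mathbf P=\mathbf{NP}$.

**Proposition 1.** *For every fixed $k$, the SSBP on graphs of cyclomatic number at most $k$ can be solved in time polynomial in $C$ and the size of the input.*

*Proof.* Use the same preliminary reduction and (4)–(6), with $m=h(k)$. Let $\mathcal S$ contain all integers of $[-PC,PC]$. Instead of $T_j$, guess a spanning tree of $G$ containing it, and root this tree at $p_{j-1}$. There are at most $|E|^k$ choices. Add to each label $m$ bits saying which trees $T_j$ contain the edge, allowing only edges of the corresponding spanning tree.

The requirement that $T_j$ be a subtree containing $p_{j-1}$ and $p_j$ is local. If $v\ne p_{j-1}$, and either $v=p_j$ or an edge from $v$ to a child is selected, then the edge from $v$ to its parent must be selected.

Enumerate the labels of the at most $k$ edges outside one fixed spanning tree, and run dynamic programming on that tree from the leaves. At each vertex, scan the incident edges one at a time. For each $j$, record their partial contribution to $\operatorname{div}F^j$, and whether a selected child edge and a selected parent edge have been seen. The number of states is polynomial in $n$ and $C$. □

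### 8.2. The dichotomy

Closure under subdivisions means that stations may be placed anywhere along the streets.

**Theorem 7.** *Let $\mathcal G$ be a class of connected graphs closed under subdividing edges and under taking connected minors. If $k(G)+\ell(G)$ is bounded on the members of $\mathcal G$ that are not trees, then the SSBP is polynomial on $\mathcal G$. Otherwise its decision version on $\mathcal G$ is **NP**-complete.*

*Proof.* In the first case, use Theorem 5 of [1], which solves the SSBP on trees in polynomial time, and Theorem 6 above for the other members.

In the second case, by Theorem 1 and Corollary 1, it suffices to show that $\mathcal G$ contains every $\Lambda_m$. Take $G\in\mathcal G$ with $k(G)\ge1$ and $k(G)+\ell(G)>m$, and a spanning tree $T$ of $G$.

Subdivide one edge outside $T$ three times. Subdivide every other edge outside $T$ once, and delete one of its two halves. Then contract all edges of $T$ except those that meet a vertex of degree one of $G$. The result is $\Lambda_{k(G)+\ell(G)-1}$, which has $\Lambda_m$ as a minor. □

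## 9. Open questions

### 9.1. Smaller exponents

The degrees of our polynomials grow with $C$ in Theorem 5 and with $\kappa$ in Theorem 6. Are the two problems fixed-parameter tractable? A related question is whether $h(k)$ in Theorem 4 can be made polynomial in $k$.

### 9.2. Fixed capacity

The graphs $\Lambda_m$ have treewidth two, but the proof of Theorem 1 needs a large capacity. Is the SSBP polynomial when both $C$ and the treewidth are fixed?

### 9.3. Stations with a limited number of places

Lemmas 1 and 3 let bikes wait at stations in any number. If each station has a limited number of places, does an optimal route still have a polynomial encoding?

## References

1. M. Benchimol, P. Benchimol, B. Chappert, A. de la Taille, F. Laroche, F. Meunier and L. Robinet, *Balancing the stations of a self service "bike hire" system*, RAIRO Operations Research **45** (2011), 37–61.
2. D. Chemla, F. Meunier and R. Wolfler Calvo, *Bike sharing systems: solving the static rebalancing problem*, Discrete Optimization **10** (2013), 120–146.
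3. Y. Chen, K. Shi and C. Xu, *An optimal algorithm for the stacker crane problem on fixed topologies*, arXiv:2410.06764 (2024).
4. S. S. Cosmadakis and C. H. Papadimitriou, *The traveling salesman problem with many visits to few cities*, SIAM Journal on Computing **13** (1984), 99–108.
5. M. Dror and P. Trudeau, *Split delivery routing*, Naval Research Logistics **37** (1990), 383–402.
6. J. Gan and G. Zhang, *The k-delivery traveling salesman problem: revisited*, Proceedings of COCOA 2019, Lecture Notes in Computer Science, Springer, 2019.
7. M. R. Garey and D. S. Johnson, *Computers and intractability: a guide to the theory of NP-completeness*, W. H. Freeman, 1979.
8. J. He and G. Zhang, *A better approximation algorithm for k-delivery traveling salesman problem*, arXiv:2611.40818 (2026).
9. M. Mnich and A. Wiese, *Scheduling and fixed-parameter tractability*, Mathematical Programming **154** (2015), 533–562.
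10. D. A. Wuttke, *Balancing circular stations of a self service bike hire system*, Bachelor's thesis, FernUniversität in Hagen, 2015.
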